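# Data-enabled predictive control retrained on its own data: feedback collapse and tent-map dynamics under weak excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares multi-step predictor behind Data-enabled Predictive Control (DeePC) is biased when its data are collected under feedback. In adaptive use that feedback is DeePC itself, so each controller determines the bias of the next. This paper analyses the resulting iteration for unconstrained regulation of a linear plant, with infinitely long batches and past windows, and weak white excitation. With a sufficiently long horizon, retraining destabilizes every unstable single-output plant without poles on the unit circle within a bounded number of batches. For an explicit open class of stable single-input single-output plants of every order, the logarithm of a small gain follows a truncated tent map. Depending on the predictor length, this produces attracting cycles of any period and invariant sets of positive topological entropy.

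## 1 Introduction

DeePC computes control actions directly from recorded trajectories (Coulson et al., 2019), which makes it natural to refresh the record while the controller runs. With the regressors as instruments, DeePC coincides with Subspace Predictive Control (Favoreel et al., 1999; van Wingerden et al., 2022). It therefore inherits the closed-loop bias of subspace methods (Ljung and McKelvey, 1996).

For a given data-generating controller this bias is well understood. Dinkla et al. (2023) derive it and show that it affects batch-wise adaptive operation. Moffat et al. (2025) quantify it and observe that the optimizer tries to set the innovations through later inputs. One-step predictors avoid it (Dong et al., 2008; see also Reyes Premer et al., 2026). The Closed-loop DeePC (CL-DeePC) framework of Dinkla et al. (2024) covers both options by applying an $s$-step predictor $q$ times. Their simulations of adaptive DeePC show performance that deteriorates and recovers in cycles, which they attribute to a changing signal-to-noise ratio.

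Other learning loops give conflicting hints about the long run. Retraining a goal-conditioned sequence model on its own actions can lead to an optimal policy (Douglas et al., 2024). Classical adaptive controllers can burst or become chaotic under poor excitation or undermodelling (Anderson, 1985; Mareels and Bitmead, 1986; España and Praly, 1993).

Although the bias of one DeePC update is known, its iteration does not appear to have been analysed. This paper asks what DeePC converges to when it is repeatedly retrained on its own data. The contributions, all for weak excitation and infinite data, are:

1. to prove that, with long predictors and a rank or minimum-phase condition on the controllers, retraining drives the gain towards zero;
2. to derive the leading terms of the update at small minimum-phase gains of single-input single-output (SISO) plants, uniformly in $q$;
3. to reduce this update to a truncated tent map for a class of stable plants of arbitrary order, and to deduce cycles and chaos for the exact iteration.

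Section 2 defines the iteration. Sections 3, 4 and 5 provide the three contributions in turn. Section 6 gives an example and Section 7 concludes.

## 2 Preliminaries

This section specifies the plant, the predictor and the retraining problem.

### 2.1 System model

The plant is given in innovation form by
$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^r$ and $y_t\in\mathbb R^l$. The outputs are scaled so that the white noise $e_t$ has unit covariance. The matrix $\tilde A=A-KC$ has spectral radius $\rho<1$, that is, it is Schur. By the predictor form
$$x_{t+1}=\tilde Ax_t+Bu_t+Ky_t,\tag{1}$$
the state is a linear function of past inputs and outputs.

A batch is collected under $u_t=-Fx_t+d_t$. The excitation $d_t$ is white, uncorrelated with $e$, and has covariance $\sigma^2I$ with $0<\sigma\le1$. The gain $F$ is *stabilizing* if $A-BF$ is Schur.

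### 2.2 Notation and definitions

A *trajectory from $x$* is any pair of sequences $(u,y)$. Its states follow (1) with $x_0=x$, and its residuals are
$$e_t=y_t-Cx_t,\qquad d_t=u_t+Fx_t.$$
Its *cost* is $\sum_t(y_t^\top Qy_t+u_t^\top Ru_t)$, with $Q,R\succ0$. Sequences and operators carry $\ell^2$ norms, and finite sequences are padded with zeros when limits are taken. Define
$$\tilde H(z)=I-zC(I-z\tilde A)^{-1}K,\qquad g_F(z)=F(I-z\tilde A)^{-1}K.\tag{2}$$
Let $\mathcal H$ and $\mathcal T_F$ be the block lower-triangular Toeplitz operators with symbols $\tilde H(z)$ and $zg_F(z)$, acting on sequences of length $s\le\infty$. They are the linear maps through which $y$ enters $e$ and $d$, respectively.

For $r=l$, a gain is *minimum phase* if $\det g_F(z)\ne0$ for $|z|\le1$. In that case $J_F=\tilde Hg_F^{-1}=\sum_{m\ge0}J_mz^m$ has geometrically decaying coefficients, locally uniformly in $F$.

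### 2.3 The predictor equations

We consider the $s$-step predictor whose instruments are its own regressors, $\mathcal Z=\Psi_{i,s,N}$ in the notation of Dinkla et al. (2024). Infinite data and an infinite past window are taken as the definition. The predictor is thus the orthogonal projection of $y_0,\dots,y_{s-1}$ on the past data and $u_0,\dots,u_{s-1}$.

**Lemma 1.** *For stationary data collected with a stabilizing $F$, the predicted output is the unique $y$ that satisfies*
$$\sigma^2\mathcal H^\top e+\mathcal T_F^\top d=0.\tag{3}$$
*For any minimum-phase $F$, equation (3) is equivalent to*
$$e_{s-1}=0,\qquad d_t=-\sigma^2\sum_{m=0}^{s-1-t}J_m^\top e_{t-1+m}\quad(1\le t<s).\tag{4}$$

*Proof.* The projection depends only on second moments, so $d$ and $e$ may be taken Gaussian. Given the past, the map $(u,y)\mapsto(d,e)$ is affine with a unit triangular Jacobian. The conditional mean of $y$ is its mode, which minimizes $\sigma^2\|e\|^2+\|d\|^2$. This function is strictly convex in $y$, and (3) is its normal equation.

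With the backward shift $(Sd)_t=d_{t+1}$, equation (3) reads $\sigma^2\tilde H^\top(S)e+g_F^\top(S)Sd=0$. This is equivalent to $Sd=-\sigma^2J_F^\top(S)e$. Since $J_0$ is invertible, the last row gives $e_{s-1}=0$, and the other rows give the rest of (4). ∎

### 2.4 Retraining problem formulation

A *plan* is a trajectory of length $f=sq$ that satisfies (3) on each of its $q$ consecutive blocks of length $s$. The controller applies the first input of the cheapest plan from the current state $x$. Write this input as $-\Phi(F)x$. Retraining after each batch gives
$$F_{j+1}=\Phi(F_j).\tag{5}$$
Through (3), the map $\Phi$ is rational and defined for every real $F$, although an experiment cannot continue past a gain that is not stabilizing.

DeePC is the case $q=1$, and the one-step form of CL-DeePC is the case $s=1$. If $s=1$ or $F=0$, then (3) gives $e=0$. Hence one-step CL-DeePC returns the model-based predictive control gain after every batch, and DeePC returns it after an open-loop batch.

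## 3 Collapse of the feedback gain

This section provides Contribution 1. The mechanism is described informally before it is proved.

### 3.1 Fundamental idea: outputs become decision variables

At $\sigma=0$, equation (4) states that all inputs after the first follow the old controller, while all outputs before the last are free. This is a form of the classical fact that a noncausal fit to unexcited closed-loop data recovers the inverse controller (Söderström and Stoica, 1989).

The optimizer can now choose $u_0=y_0=0$, which moves the state to $\tilde Ax$ at no cost. Each retraining adds one such free step. The perceived cost therefore decays along powers of $\tilde A$, and the gain decays with it.

### 3.2 Assumptions

**Assumption 1.** The set of gains $\mathcal K$ is closed, and one of the following holds.

- (I) $q=1$, and for every $F\in\mathcal K$ the pair $(A,F)$ is detectable and $g_F$ has normal rank $l$.
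- (II) $r=l$, every $F\in\mathcal K$ is minimum phase, and $q$ is arbitrary.

### 3.3 A single retraining step

**Lemma 2.** *Let $(A,F)$ be detectable. There is $\gamma>0$ such that*
$$\sigma^2\mathcal H^\top\mathcal H+\mathcal T_{F'}^\top\mathcal T_{F'}\succeq\gamma\sigma^2I\tag{6}$$
*for all $F'$ near $F$, all $\sigma\le1$ and all $s\le\infty$. Thus (3) defines square-summable plans and a map $\Phi_\infty$ for $s=\infty$. For $q=1$ and fixed $\sigma$, $\Phi(F')\to\Phi_\infty(F)$ as $s\to\infty$ and $F'\to F$.*

*Proof.* Choose $L$ such that $A-LF$ is Schur. A trajectory with $x_0=0$ and $u=0$ has $e=\mathcal Hy$ and $d=\mathcal T_Fy$, and satisfies
$$x_{t+1}=(A-LF)x_t+Ld_t+Ke_t,\qquad y_t=Cx_t+e_t.$$
Hence $\|y\|^2\le\text{const}\cdot(\|\mathcal Hy\|^2+\|\mathcal T_Fy\|^2)$, uniformly in $s$. This persists near $F$, because $\|\mathcal T_{F'}-\mathcal T_F\|=O(\|F'-F\|)$ uniformly in $s$. As $\sigma\le1$, (6) follows.

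Solving (3) gives $y=\mathcal Ox+\mathcal Pu$, and the optimal input is $-(R+\mathcal P^\top Q\mathcal P)^{-1}\mathcal P^\top Q\mathcal Ox$. The finite Toeplitz sections in these expressions are uniformly bounded and converge strongly, as do their transposes. Inverses of uniformly positive definite, strongly convergent operators also converge strongly. The optimal input therefore converges in $\ell^2$. ∎

Say that $F$ has *certificate* $P$ if there is a matrix $Y$ such that $\tilde A-BF+KY$ is Schur and the trajectory $u_t=-Fx_t$, $y_t=Yx_t$ from any $x$ costs at most $x^\top Px$. A certificate satisfies
$$F^\top RF\preceq P.\tag{7}$$
Taking $Y=C$ shows that a stabilizing gain has its noise-free closed-loop cost matrix $P_F$ as a certificate.

**Lemma 3.** *Under Assumption 1, let $F\in\mathcal K$ have certificate $P$, and let $F^\nu\to F$ and $\sigma_\nu\to0$. Take $s=\infty$ in case (I). Take any $s_\nu\to\infty$ and any $q_\nu$ in case (II). Then the updates of $F^\nu$ converge along a subsequence to a gain $F^+$ with certificate $\tilde A^\top P\tilde A$.*

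*Proof.* It suffices to find a limit $F^+$ and matrices $Y^+$ and $0\preceq V\preceq\tilde A^\top P\tilde A$ such that, with $A^+=\tilde A-BF^++KY^+$,
$$V\succeq F^{+\top}RF^++Y^{+\top}QY^++A^{+\top}VA^+.\tag{8}$$
Indeed, iterating (8) bounds the cost of the associated trajectory by $x^\top Vx$. Then $u,y\in\ell^2$, so the states lie in $\ell^2$ by (1), and $A^+$ is Schur.

*Case (I).* Let $x^\top V^\nu x$ be the cost of the optimal plan from $x$. Transposed Toeplitz operators commute with $S$, so the tail of a plan is a plan. Hence (8) holds for each $\nu$, with $V^\nu$ and the matrices that give the first sample of the optimal plan. We show that
$$\limsup_\nu x^\top V^\nu x\le x^\top\tilde A^\top P\tilde Ax.\tag{9}$$
This bounds all three matrices, and (8) passes to a subsequential limit.

Fix $w\in\ell^2$ and consider the trajectory
$$u_0=0,\quad y_0=0,\qquad u_t=-F^\nu x_t+\sigma_\nu^2w_t,\quad y_t=Yx_t\quad(t\ge1).$$
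It converges in $\ell^2$ to a trajectory that is independent of $w$ and costs at most $x^\top\tilde A^\top P\tilde Ax$. In particular its output residuals converge, $e^\nu\to e$.

The first block row of $\mathcal T_{F^\nu}$ vanishes, so the left side of (3) equals $\sigma_\nu^2(\mathcal H^\top e^\nu+\mathcal T_{F^\nu}^\top w)$. By (6), the plan with the same input has an output that differs from $y$ by at most
$$\gamma^{-1}\|\mathcal H^\top e^\nu+\mathcal T_{F^\nu}^\top w\|\longrightarrow\gamma^{-1}\|\mathcal H^\top e+\mathcal T_F^\top w\|.$$
The rank condition makes $\mathcal T_F$ injective on $\ell^2$, so $\mathcal T_F^\top$ has dense range. A suitable $w$ makes this limit arbitrarily small, which proves (9).

*Case (II).* Let $\zeta^*$ be the cheapest $\ell^2$ trajectory from $x$ with $u_t=-Fx_t$ for all $t\ge1$. The constraint set is closed and affine. It contains the trajectory that starts with $u_0=y_0=0$ and then follows the certificate. Thus $\zeta^*$ is unique and linear in $x$, and its cost matrix satisfies $V\preceq\tilde A^\top P\tilde A$. Write its first sample as $(-F^+x,Y^+x)$. Its tail satisfies the same constraint, which gives (8).

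We next construct plans that converge to $\zeta^*$. Put $v_t=y_t^*-Yx_t^*$. Given a sequence $d$, let $u_t=-F^\nu x_t+d_t$. Let $y_t=Cx_t$ at the last time of each block, and $y_t=Yx_t+v_t$ at other times. The state matrix of this recursion is $\tilde A-BF^\nu+KY$ except at one step in every $s_\nu$. For large $\nu$ the recursion is therefore exponentially stable, uniformly in $\nu$.

Fix $d_0=d_0^*$, set $d=0$ at the other block starts, and impose (4) elsewhere. This is a fixed-point equation for $d$ with Lipschitz constant $O(\sigma_\nu^2)$. Its solution defines a plan and satisfies $\|d-d^*\|=O(\sigma_\nu^2)$. The difference between the states of this plan and those of $\zeta^*$ obeys the same stable recursion. It is driven by $B(d-d^*)$, by $B(F-F^\nu)x^*$, and by $-Ke_t^*$ at block ends. All three tend to zero in $\ell^2$, so these plans converge to $\zeta^*$.

The optimal plans consequently cost at most $x^\top Vx+o(1)$. By (4), they satisfy $d_t\to0$ for each fixed $t\ge1$. Every weak limit point thus satisfies the constraint defining $\zeta^*$ and costs no more, so it equals $\zeta^*$. The first inputs therefore converge to $-F^+x$. ∎

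**Remark 1.** The limit in case (II) is a policy iteration step in the sense of Hewer (1971), for a fictitious problem in which $y$ is optimized as a second input. The optimal gain of that problem is zero.

### 3.4 Repeated retraining

**Theorem 1.** *Let $\mathcal K$ satisfy Assumption 1, let $\mathcal K_0$ be a compact set of stabilizing gains, and put $c=\max_{F\in\mathcal K_0}(\|R^{-1}\|\|P_F\|)^{1/2}$. For all $j\ge1$ and $\varepsilon>0$ there are $\sigma_0>0$ and $s_0(\sigma)$ with the following property. If $\sigma\le\sigma_0$ and $s\ge s_0(\sigma)$, every orbit of (5) with $F_0\in\mathcal K_0$ and $F_0,\dots,F_{j-1}\in\mathcal K$ satisfies*
$$\|F_j\|\le c\|\tilde A^j\|+\varepsilon.$$
*In case (II), $s_0$ is independent of $\sigma$ and $q$.*

*Proof.* Suppose that the claim fails in case (II), or in case (I) with $s=\infty$. There are then violating orbits with $\sigma_\nu\to0$, and with $s_\nu\to\infty$ in case (II). Along a subsequence their initial gains converge to some $F\in\mathcal K_0\cap\mathcal K$. Since $\mathcal K$ is closed, Lemma 3 applies $j$ times. The $j$th gains then converge along a subsequence to a gain with certificate $(\tilde A^j)^\top P_F\tilde A^j$. By (7) its norm is at most $c\|\tilde A^j\|$, a contradiction.

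For finite $s$ in case (I), take the $\sigma_0$ just obtained for $\varepsilon/2$ and fix $\sigma\le\sigma_0$. By Lemma 2, violating orbits with $s\to\infty$ would accumulate at an orbit of $\Phi_\infty$ that violates the bound with $\varepsilon/2$. ∎

**Corollary 1.** *Let $l=1$ and $q=1$, and let $F_0$ lie in a compact set $\mathcal K_0$ of stabilizing gains. In each case below there is a number $m$, independent of $\sigma$ and $f$, such that the conclusion holds for all small $\sigma$ and all $f\ge f_0(\sigma)$.*

*(a) If $A$ is Schur, $(A,K)$ is controllable and $\delta>0$ is given, then $\|F_j\|<\delta$ for some $j\le m$.*

*(b) If $A$ is not Schur and has no eigenvalue on the unit circle, then $A-BF_j$ has spectral radius greater than one for some $j\le m$.*

*For $n=r=l=1$, both conclusions hold for all small $\sigma$, all $q$ and all $s\ge s_0$, with $s_0$ independent of $\sigma$ and $q$.*

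*Proof.* For (a), take $\mathcal K=\{F:\|F\|\ge\delta\}$. Detectability is automatic, and controllability of $(\tilde A,K)$ gives $g_F\not\equiv0$.

For (b), let $\mathcal K$ consist of the gains for which $A-BF$ has spectral radius at most one. This closed set misses some ball $\|F\|<\delta$. An unobservable eigenvalue of $(A,F)$ is an eigenvalue of both $A$ and $A-BF$, so $(A,F)$ is detectable on $\mathcal K$. The reachable subspace of $(\tilde A,K)$ is $A$-invariant, and $A$ acts as $\tilde A$ on the quotient. Its complexification therefore contains an unstable eigenvector of $A$. By detectability $F$ does not annihilate that vector, so $g_F\not\equiv0$.

In both cases apply Theorem 1 with $\varepsilon=\delta/2$ and $j=m$, where $c\|\tilde A^m\|<\delta/2$. The orbit must leave $\mathcal K$ within $m$ steps. For $n=r=l=1$, the function $g_F=FK/(1-z\tilde A)$ has no zeros, so case (II) applies. ∎

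## 4 The update at small gains

Collapse need not be permanent, since $\Phi(0)$ is the model-based gain. This section computes $\Phi$ in the range $\sigma^2\ll\|F\|\ll1$, which provides Contribution 2. From here on $r=l=1$.

Write $F=\beta G$ with $G$ minimum phase, and put $\alpha=\sigma^2/\beta$. Let $J_m$ now denote the coefficients of $J=J_G$, so that $\sigma^2J_F=\alpha J$. Define
$$\Delta=\alpha C\sum_{m\ge1}J_m\tilde A^{m-1}-\beta G,\qquad\Gamma=\Delta\tilde A+\alpha J_0C,\qquad\kappa=1+\sum_{t\ge0}(C\tilde A^tK)^2.$$

**Theorem 2.** *Let $G$ range over a compact set of minimum-phase gains, and put $\omega=|\alpha|+|\beta|+\|\tilde A^{s-2}\|$. As $\alpha,\beta\to0$ and $s\to\infty$, uniformly in $G$ and $q$,*
$$\Phi(\beta G)=(\Delta B)\Gamma+\sum_{t\ge0}(\Gamma\tilde A^tB)\Gamma\tilde A^{t+1}+\frac{Q}{\kappa R}(C\tilde A^{s-2}B)C\tilde A^{s-1}+o(\omega^2).\tag{10}$$
*The same holds for complex $\beta$ and $G$, and $\Phi$ is holomorphic there.*

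*Proof.* Put $\eta=|\alpha|+|\beta|$ and $\theta=\|\tilde A^{s-2}\|$, and fix $\tau\in(\rho,1)$. Note that $\sum_{t\ge s-2}\|\tilde A^t\|=O(\theta)$. Divide the variables of a plan into four groups:

- $\chi=(x,u_0)$;
- $w_u$, the inputs that do not start a block;
- $w_y$, the outputs that end a block;
- $v$, all remaining inputs and outputs.

Put $w=(w_u,w_y)$. After the states are eliminated by (1), the equations (4) become
$$w_u=E_1\chi+O(\eta)v+O(\eta)w,\qquad w_y=E_2\chi+Mw_u+Wv+O(\theta)w_y.\tag{11}$$
All operators here are dominated entrywise by summable convolutions, so the bounds are uniform in $s$ and $q$. In particular $M$ and $W$ are bounded. We estimate $E_1$, $E_2$ and $W$ in turn.

The states due to $\chi$ alone are $x_0=x$ and $x_t=\tilde A^{t-1}(\tilde Ax+Bu_0)$. Hence the entry of $E_1\chi$ at time $t$ is $O(\eta\tau^t)\|\chi\|$. For $t<s$ it differs by $O(\eta\tau^s)\|\chi\|$ from
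$$\xi_t=-\beta Gx_t+\alpha\sum_{m\ge0}J_mCx_{t-1+m}=\Delta x_t+\alpha J_0Cx_{t-1}.$$
The rows of $ME_1$ belong to times $t\ge s-1$ and are $O(\eta t\tau^t)$, so $ME_1=o(\eta)$.

The first entry of $E_2\chi$ is $C\tilde A^{s-2}(\tilde Ax+Bu_0)$. The others have total norm $O(\theta^2)\|\chi\|$.

Finally, $W=W_0+O(\theta)$, where $W_0$ retains only the dependence of each block's last output on the other outputs of that block. The rows of $W_0$ have disjoint supports and entries $C\tilde A^tK$, $0\le t\le s-2$. Thus $W_0W_0^\top=(\kappa-1+o(1))I$.

Up to $O(\omega)$, the system (11) is block triangular in $w$. A Neumann series gives $w=X\chi+Zv$, with
$$X=\begin{bmatrix}E_1\\E_2\end{bmatrix}+o(\omega),\qquad Z=\begin{bmatrix}0\\W_0\end{bmatrix}+O(\omega).$$
The cost is $Ru_0^2+v^\top D_vv+w^\top D_ww$, where $D_v$ and $D_w$ are diagonal with entries $Q$ and $R$. Minimization over $v$ leaves
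$$Ru_0^2+\chi^\top X^\top\big(D_w^{-1}+ZD_v^{-1}Z^\top\big)^{-1}X\chi.$$
The inverse equals $\operatorname{diag}(RI,\kappa^{-1}QI)+o(1)$. Up to a quadratic form in $\chi$ of norm $o(\omega^2)$, the reduced cost is therefore
$$Ru_0^2+R\sum_{t\ge1}\xi_t^2+\frac Q\kappa\big(C\tilde A^{s-1}x+C\tilde A^{s-2}Bu_0\big)^2.$$
Here $\xi_1=\Gamma x+\Delta Bu_0$, and $\xi_t=\Gamma\tilde A^{t-2}(\tilde Ax+Bu_0)$ for $t\ge2$. The coefficient of $u_0^2$ is $R+O(\omega^2)$, and minimization over $u_0$ gives (10).

For complex parameters the same formulas, with transposes left unconjugated, obey the same estimates. Every inverse exists by a Neumann series, so they extend $\Phi$ holomorphically. ∎

## 5 Reduction to a truncated tent map

This section provides Contribution 3. Iterating (10) requires the gains to remain minimum phase, which the following class of plants ensures.

### 5.1 A class of plants

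**Assumption 2.** The plant is SISO and $A$ is Schur. In suitable coordinates, $\tilde A=\operatorname{diag}(\lambda_i)$ with $\rho=\lambda_1>\dots>\lambda_n>0$, and $C=(1,\dots,1)$. All entries of $B$ and $K$ are positive, and $CK>\lambda_1-\lambda_n$.

These conditions define an open set of plants in every order. It is nonempty: take distinct $\lambda_i\in(0.4,0.5)$ and $\sum_iK_i=0.2$, so that the column sums of $A$ are below $0.7$.

Let $\mathbb S$ be the simplex of nonnegative row vectors with entry sum one, and let $G_*=(1,0,\dots,0)$.

**Lemma 4.** *Under Assumption 2, every $G\in\mathbb S$ is minimum phase, and (10) takes the form*
$$\Phi(\beta G)=\beta^2\Lambda(G)+\frac{\sigma^4}{\beta^2}\Upsilon(G)+c_0\rho^{2s}G_*+O(\sigma^2)+o(\omega^2),\tag{12}$$
*with $c_0=QB_1/(\kappa R\rho^3)$. On $\mathbb S$, each $\Lambda_i(G)$ is a positive multiple of $G_i$, and each $\Upsilon_i(G)$ is negative.*

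*Proof.* The function $g_G(z)=\sum_iG_iK_i/(1-\lambda_iz)$ has positive real part on $|z|\le1$, so $G$ is minimum phase.

We have $\Gamma_i=\alpha J(\lambda_i)-\beta\lambda_iG_i$ and $\lambda_i\Delta_i=\Gamma_i-\alpha J(0)$. The $i$th entry of the first two terms of (10) is therefore
$$\Gamma_i\sum_k\frac{B_k}{\lambda_k}\Big(\frac{\Gamma_k}{1-\lambda_i\lambda_k}-\alpha J(0)\Big).$$
The third term is $c_0\rho^{2s}(G_*+o(1))$. Since $\alpha\beta=\sigma^2$, this gives (12) with
$$\Lambda_i=\lambda_iG_i\sum_k\frac{B_kG_k}{1-\lambda_i\lambda_k},\qquad\Upsilon_i=J(\lambda_i)\sum_k\frac{B_k}{\lambda_k}\Big(\frac{J(\lambda_k)}{1-\lambda_i\lambda_k}-J(0)\Big).$$

It remains to determine the sign of $\Upsilon_i$. The function $\tilde H(z)=\det(I-zA)/\det(I-z\tilde A)$ is positive on $[0,1]$. Moreover,
$$\tilde H(\lambda_k)\le1-\frac{\lambda_kCK}{1-\lambda_n\lambda_k},\qquad g_G(\lambda_k)\ge\frac{g_G(0)}{1-\lambda_n\lambda_k}.$$
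Hence
$$0<J(\lambda_k)\le\big(1-\lambda_k(\lambda_n+CK)\big)J(0)<(1-\lambda_i\lambda_k)J(0),$$
so $\Upsilon_i<0$. ∎

### 5.2 The tent law

Normalize $F=\beta G$ so that $\beta$ is the sum of the entries of $F$. Call $G$ the *direction* of $F$, and define its *exponent* $a(F)$ by $|\beta|=\sigma^{2a(F)}$. Let $\sigma\to0$ with $q=q(\sigma)$ arbitrary and $s=s(\sigma)$ such that
$$\frac{s\log\rho}{\log\sigma}\longrightarrow h\in(0,\infty].\tag{13}$$

Let $\hat\Lambda(G)$ and $\hat\Upsilon(G)$ be the directions of $\Lambda(G)$ and $\Upsilon(G)$. By Lemma 4, $\hat\Lambda$ preserves $\mathbb S$ and its relative interior, and $\hat\Upsilon$ maps $\mathbb S$ into that interior. Both maps are continuous, and (12) remains valid, on a compact neighbourhood $\mathbb U$ of $\mathbb S$ among complex directions.

The three leading terms of (12) have exponents $2a$, $2-2a$ and $h$. If exactly one of these is smallest, it is less than one, and the corresponding term dominates all others in (12). Therefore
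$$\boxed{\,a(\Phi(F))=\min\{2a(F),\ 2-2a(F),\ h\}+o(1).\,}\tag{14}$$
The new direction is respectively $\hat\Lambda(G)$, $\hat\Upsilon(G)$ or $G_*$, up to $o(1)$. Both statements are uniform over $G\in\mathbb U$ and over compact sets of exponents in $(0,1)$ on which the minimum is attained only once.

The right side of (14) is the tent map $T(a)=\min\{2a,2-2a\}$, truncated at height $h$. This family and the interval-covering argument used below are classical (Alsedà et al., 2000).

### 5.3 Cycles and chaos of the exact iteration

**Theorem 3.** *Under Assumption 2 and (13), the following hold for all sufficiently small $\sigma$.*

*(a) Let $h<1$, and suppose that the first term of $h,T(h),T^2(h),\dots$ in $[h/2,1-h/2]$ is $T^{m-1}(h)$ and is not an endpoint. Then $\Phi$ has an attracting cycle of least period $m$, with exponents $T^j(h)+o(1)$ for $0\le j<m$. The hypothesis holds for almost every $h\in(0,1)$, and it holds with a prescribed $m\ge1$ whenever*
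$$\frac{2^m-2}{2^m-1}<h<\frac{2^m}{2^m+1}.\tag{15}$$

*(b) If $h>2/3$, then $\Phi$ has a fixed point with negative entries and norm of exact order $\sigma^{4/3}$. Every family of fixed points with directions in $\mathbb S$ and exponents in a compact subset of $(0,1)$ is of this order. Its Jacobians have an eigenvalue tending to $-2$, so these fixed points are unstable.*

*(c) Let $k\ge1$ and $h>1-1/(2^{k+2}-1)$. Then $\Phi$ has a compact forward-invariant set $\Omega$ with the following property. For every binary sequence $(b_j)$ with at most $k$ consecutive ones, some orbit in $\Omega$ has $\|F_j\|>\sigma$ exactly when $b_j=1$. The topological entropy of $\Phi$ on $\Omega$ is at least $\log\mu_k$, where $\mu_k>1$ solves $\mu^{k+1}=\mu^k+\dots+\mu+1$.*

*All gains on these cycles, fixed points and invariant sets are stabilizing.*

In particular, the entropy is at least $\log\frac{1+\sqrt5}{2}$ when $h>6/7$. When $h\ge1$ every $k$ is allowed, and the lower bound approaches $\log2$.

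*Proof.* All gains constructed below tend to zero uniformly with $\sigma$. They are stabilizing because $A$ is Schur.

*(a)* Consider the complex gains $F=c_0\rho^{2s}(G_*+\zeta)$ with $\|\zeta\|\le\delta$. Their exponents are $h+o(1)$. For small fixed $\delta$, apply (14) $m-1$ times. The iterates have exponents $T^j(h)+o(1)$, and their directions stay in $\mathbb U$ because $\hat\Lambda$ and $\hat\Upsilon$ are continuous and preserve $\mathbb S$. At the next step the third term of (12) dominates, so
$$\Phi^m(F)=c_0\rho^{2s}(G_*+o(1)).$$
In the coordinate $\zeta$, the map $\Phi^m$ is thus holomorphic and uniformly $o(1)$. By Cauchy's estimate it is a contraction of the real ball of radius $\delta/2$, and it has an attracting fixed point there. The numbers $T^j(h)$, $j<m$, are distinct, since a repetition would force an earlier visit to $[h/2,1-h/2]$. The least period is therefore $m$.

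Lebesgue measure is ergodic for $T$, so almost every $h$ has a dense orbit. The iterate $T^j$ has slopes $\pm2^j$, so only countably many $h$ satisfy $T^j(h)\in\{h/2,1-h/2\}$ for some $j$. This proves the claim for almost every $h$.

For $m=1$, (15) reads $h<2/3$, which is the hypothesis. For $m\ge2$, (15) gives $h>1-h/2$ and $h/2<2^{m-1}(1-h)<1-h/2$. Hence $T^j(h)=2^j(1-h)$ for $1\le j\le m-1$, and these values lie below $h/2$ for $j\le m-2$.

*(b)* Put $\beta=-\sigma^{4/3}\exp(t)$, with $t$ bounded and $G\in\mathbb S$. The second term of (12) dominates, and in these coordinates the update is
$$t'=-2t+\log\Big|\sum_i\Upsilon_i(G)\Big|+o(1),\qquad G'=\hat\Upsilon(G)+o(1).$$
For large fixed $t_0$, the map $(t,G)\mapsto((t'+2t)/3,G')$ sends $[-t_0,t_0]\times\mathbb S$ into itself. Brouwer's theorem gives a fixed point, which is a fixed point of $\Phi$.

Now take any family as in the statement, and a limit point $a$ of its exponents. Since $\Phi(F)=O(\omega^2)$, we have $a\ge\min\{2a,2-2a,h\}$, which forces $a\ge2/3$. The term $\Phi_0(\beta G)=\sigma^4\beta^{-2}\Upsilon(G)$ then dominates (12), so $|\beta|^3$ has exact order $\sigma^4$.

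On a complex ball about $F$ whose radius is a small fixed multiple of $|\beta|$, we have $\Phi_0=O(|\beta|)$ and $\Phi-\Phi_0=o(|\beta|)$. By Cauchy's estimate, $D\Phi(F)$ is bounded and equals $D\Phi_0(F)+o(1)$. The map $\Phi_0$ is homogeneous of degree $-2$, so Euler's identity gives
$$D\Phi(F)[F]=-2F+o(\|F\|).$$
Every limit point of the Jacobians thus has the eigenvalue $-2$, and the claim follows from continuity of the spectrum.

*(c)* Put $\delta=1/(2^{k+2}-1)$ and
$$I_1=\Big[2\delta,\frac{1-\delta}2\Big],\qquad I_0=\Big[\frac{1+\delta}2,1-\delta\Big]=\big[2^{k+1}\delta,1-\delta\big].$$
The inverse branch $a\mapsto1-a/2$ of $T$ maps $I_0\cup I_1$ into $I_0$. Between one and $k$ applications of the branch $a\mapsto a/2$ map $I_0$ into $I_1$. Every prefix of $(b_j)$ that ends in zero is thus an itinerary of $T$. By compactness there is a $T$-orbit with $a_j\in I_{b_j}$ for all $j$.

Choose $\varepsilon>0$ such that the closed $\varepsilon$-neighbourhoods $I_0^\varepsilon$ and $I_1^\varepsilon$ lie in $(0,1)\setminus\{1/2\}$ and $T<h$ on them. Inside the relative interior of $\mathbb S$, choose a compact neighbourhood $\mathbb S_0$ of $\hat\Upsilon(\mathbb S)$, and compact neighbourhoods $\mathbb S_i$ of $\hat\Lambda(\mathbb S_{i-1})$ for $1\le i\le k$. For small $\sigma$, independently of $(b_j)$, real gains with direction in $\mathbb S$ have three properties:

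- an exponent in $I_0^\varepsilon$ yields a new direction in $\mathbb S_0$;
- an exponent in $I_1^\varepsilon$ and a direction in $\mathbb S_{i-1}$ yield a new direction in $\mathbb S_i$;
- in both cases the error in (14) is less than $\varepsilon$.

Fix $G\in\mathbb S_0$ and let $F_j(a)=\Phi^j(\sigma^{2a}G)$. We construct nested compact intervals $N_j$ such that the exponent of $F_j(a)$ maps $N_j$ onto $[a_j-\varepsilon,a_j+\varepsilon]$. Start with $N_0=[a_0-\varepsilon,a_0+\varepsilon]$.

Given $N_j$, the directions up to step $j+1$ lie in the sets $\mathbb S_i$, because runs of ones have length at most $k$. The map $T$ doubles the radius of $[a_j-\varepsilon,a_j+\varepsilon]$, and the error in (14) is less than $\varepsilon$. The exponent of $F_{j+1}(a)$ is continuous on $N_j$, so its range covers $[a_{j+1}-\varepsilon,a_{j+1}+\varepsilon]$. Some compact subinterval $N_{j+1}$ is mapped exactly onto this interval.

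A point of $\bigcap_jN_j$ gives an orbit whose exponents lie in $I_{b_j}^\varepsilon$. These exponents are bounded away from $1/2$, so $\|F_j\|>\sigma$ exactly when $b_j=1$.

Let $\Omega$ consist of the real gains all of whose iterates, including the zeroth, have direction in $\mathbb S$ and exponent in $I_0^\varepsilon\cup I_1^\varepsilon$. It is compact and forward invariant. The itinerary map is continuous on $\Omega$ and intertwines $\Phi$ with the shift. Its image contains the subshift with at most $k$ consecutive ones, whose entropy is $\log\mu_k$. Passing to a factor or to a subsystem cannot increase entropy, which gives the bound. ∎

**Remark 2.** Since these gains vanish with $\sigma$, the stationary cost along all these orbits tends to that of the uncontrolled plant. The set $\Omega$ is not claimed to be attracting.

## 6 Results for a first-order plant

This section evaluates the formulas for $A=0.8$, $K=0.3$ and $B=C=Q=R=1$, so that $\tilde A=0.5$. No simulation is involved. For long horizons, one-step CL-DeePC returns $F\approx0.462$ after every batch. For long multi-step predictors, Theorem 2 gives
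$$\Phi(F)=\frac23\Big(F+\frac{\sigma^2}F\Big)\Big(F-\frac{4\sigma^2}F\Big)+\frac{50}7\,4^{-s}+o(\omega^2).$$
The parameter $h$ is the limit of $s/\log_2(1/\sigma)$. Theorem 3 yields the following behaviour as $\sigma\to0$.

| Range of $h$ | Behaviour of (5) |
|---|---|
| $(0,2/3)$ | attracting fixed point $F\sim\frac{50}{7}4^{-s}$ |
| $(2/3,4/5)$ | attracting cycle of period 2 |
| $(4/5,14/17)$ | attracting cycle of period 4 |
| $(6/7,8/9)$ | attracting cycle of period 3 |
| $(2/3,\infty]$ | unstable fixed point $F\sim-(8\sigma^4/3)^{1/3}$ |
| $(6/7,\infty]$ | invariant set of positive entropy |

The period-4 row follows from the orbit $h,\ 2-2h,\ 4-4h,\ 8h-6$. The unstable fixed point has the opposite sign to the optimal gain, and its leading term does not depend on $Q$ or $R$.

## 7 Conclusion

With weak excitation and long horizons, retraining DeePC on its own data does not correct the closed-loop bias. Under Assumption 1 it drives the gain towards zero, which destabilizes unstable single-output plants without poles on the unit circle. For the stable plants of Assumption 2, small gains follow a truncated tent map, and the exact iteration has attracting cycles and chaotic invariant sets. These dynamics are governed by the predictor length $s$, whatever the number $q$ of sequential applications. They occur with infinite data and a fixed excitation level.

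The thresholds on $\sigma$ and $s$ are not quantified here. Finite batches, sliding windows, references, constraints and regularization are outside the analysis, so the results do not establish the cause of the particular cycles simulated by Dinkla et al. (2024). Whether chaos occurs for generic stable plants remains open.

## References

- Alsedà, L., Llibre, J., Misiurewicz, M. (2000). *Combinatorial Dynamics and Entropy in Dimension One*, 2nd ed. World Scientific.
- Anderson, B.D.O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21, 247–258.
- Coulson, J., Lygeros, J., Dörfler, F. (2019). Data-enabled predictive control: In the shallows of the DeePC. *European Control Conference*, 307–312.
- Dinkla, R., Mulders, S.P., van Wingerden, J.W., Oomen, T. (2023). Closed-loop aspects of data-enabled predictive control. *IFAC-PapersOnLine* 56(2), 1388–1393.
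- Dinkla, R., Mulders, S.P., Oomen, T., van Wingerden, J.W. (2024). Closed-loop data-enabled predictive control and its equivalence with closed-loop subspace predictive control. arXiv:2402.14374.
- Dong, J., Verhaegen, M., Holweg, E. (2008). Closed-loop subspace predictive control for fault tolerant MPC design. *IFAC Proceedings Volumes* 41(2), 3216–3221.
- Douglas, R., Karwowski, J., Bae, C., Draguns, A., Krakovna, V. (2024). Limitations of agents simulated by predictive models. arXiv:2402.05829.
- España, M.D., Praly, L. (1993). On the global dynamics of adaptive systems: A study of an elementary example. *SIAM Journal on Control and Optimization* 31, 1143–1166.
- Favoreel, W., De Moor, B., Gevers, M. (1999). SPC: Subspace predictive control. *IFAC Proceedings Volumes* 32(2), 4004–4009.
- Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control* 16, 382–384.
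- Ljung, L., McKelvey, T. (1996). Subspace identification from closed loop data. *Signal Processing* 52, 209–216.
- Mareels, I.M.Y., Bitmead, R.R. (1986). Non-linear dynamics in adaptive control: Chaotic and periodic stabilization. *Automatica* 22, 641–655.
- Moffat, K., Dörfler, F., Chiuso, A. (2025). The bias of subspace-based data-driven predictive control. arXiv:2507.02468.
- Reyes Premer, L.D., Khabbazi, A.J., Kircher, K.J. (2026). Indirect data-driven predictive control and the state-space predictor. arXiv:2602.10936.
- Söderström, T., Stoica, P. (1989). *System Identification*. Prentice Hall.
- van Wingerden, J.W., Mulders, S.P., Dinkla, R., Oomen, T., Verhaegen, M. (2022). Data-enabled predictive control with instrumental variables: The direct equivalence with subspace predictive control. *IEEE Conference on Decision and Control*.
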